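# The Smallest Ladder for a Dice Enterprise, up to a Constant Factor, via Differences of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A die with unknown face probabilities $\boldsymbol p$ is to be turned into a die with probabilities $f(\boldsymbol p)$, where $f$ is rational. The known constructions multiply the polynomials defining $f$ by a further polynomial, so that no negative coefficient remains. The resulting distribution on monomials is called a ladder, and Morina, Łatuszyński, Nayar and Wendland asked for bounds on its degree. Allowing any multiplier, and zeros on the boundary of the simplex, we determine the least degree for each individual $f$, up to a factor depending only on the numbers of faces and the degree of $f$.

The underlying theorem concerns a homogeneous polynomial $G$ that is positive on the open simplex. It is a quotient of homogeneous polynomials with nonnegative coefficients exactly when $L(G)=\max_j\sup|p_j\partial_jG|/G$ is finite, and the least degree of such a representation lies between $L(G)$ and $C\,L(G)$. The constant $C$ is not explicit, but depends only on the numbers of variables and monomials. One step of the proof is of wider interest: every Lipschitz function on $\mathbb R^m$ that is definable in an o-minimal structure is a difference of two Lipschitz convex functions, uniformly in definable families.

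## 1. Introduction

A Bernoulli Factory uses tosses of a coin with unknown bias $p$ to produce one toss with bias $f(p)$. Keane and O'Brien [12] characterised the functions for which this is possible. Mossel and Peres [20] showed that finite automata produce exactly the rational ones with rational coefficients. Morina, Łatuszyński, Nayar and Wendland [19] studied rational maps between dice, under the name of Dice Enterprise. They reduce the problem to sampling from a *ladder*, a distribution whose weights are monomials in $\boldsymbol p$, and run a Markov chain on the ladder by rolling the die.

Both constructions rest on the same algebraic step. Given a positive form (homogeneous polynomial) $G(p_0,\dots,p_m)$, one needs a *multiplier*: a nonzero form $Q$ such that neither $Q$ nor $QG$ has a negative coefficient. If $G$ is positive on the closed simplex, Pólya's theorem [25] provides $Q=(p_0+\dots+p_m)^n$. The degree of the multiplier governs the size of the sampler. Bounds on the degree are asked for in the conclusions of [19], which also recall Problem 4.1 of [20] on the smallest automaton for a given function.

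For coins, where $m=1$, the least degree is classical. Multipliers exist by a theorem of Poincaré [24], and Meissner [18] and Curtiss [5] built short ones for each quadratic factor; see [11] for a recent account. Up to a factor depending on the degree of $G$, the answer is the reciprocal of the smallest angle between a root and the positive axis.

For dice there is no such factorisation. Powers and Reznick [26] bounded Pólya's exponent linearly in $1/\min G$. This can be far above the least degree, and it gives nothing when $G$ vanishes somewhere on the boundary. Some boundary zeros are handled in [1, 4], but others rule out every multiplier. Paes Leme and Schneider [23] recently gave an example of this kind, which shows that the statements for dice in [19, 20] need an extra hypothesis. Handelman [10] characterised the divisors of polynomials with nonnegative coefficients through the faces of the Newton polytope; see also [8]. That criterion is qualitative.

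In this paper we determine the least degree up to a constant factor, in any number of variables. There is one obvious obstruction. If $G=P/Q$, where $P$ and $Q$ have nonnegative coefficients, then $p_j\partial_jG/G$ is a difference of two numbers in $[0,\deg P]$. Hence

$$\deg P\;\ge\;L(G):=\max_{j}\ \sup_{\boldsymbol p}\frac{|p_j\,\partial_jG(\boldsymbol p)|}{G(\boldsymbol p)},$$

with the supremum over the open simplex. We prove that $\deg P\le C\,L(G)$ can always be achieved. The constant depends only on $m$ and on the number of monomials of $G$, and not on the coefficients or exponents.

It follows that the classical description by zero-free sectors extends to dice. We also obtain the least degree of a ladder for every rational map, up to a factor depending on its degree and the numbers of faces. A connected, log-concave ladder attains this order. The constants are not explicit, and the results concern the size of the ladder, not the number of rolls.

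Our approach has two steps. The quantity $L(G)$ is essentially the Lipschitz constant of $\log G$ in the variables $\theta_j=\log p_j$. We first show that this function is a difference of convex functions with comparable Lipschitz constants. The proof works for all Lipschitz functions definable in an o-minimal structure, a statement for which we know no earlier source. It uses Kurdyka's choice of a direction transversal to the faces of a cell [15], the quasi-convex decomposition of [16], and the mixing lemma of Veselý and Zajíček [27].

We then turn the convex functions into a log-concave density, and read off the coefficients of $Q$ from a bounded convolution power of it. Saddle-point proofs of positivity and log-concavity for high powers are well established [2, 22]. The use of exponential tilts of log-concave measures is familiar from [14]. Here it makes the required power independent of the coefficients.

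Section 2 introduces ladders, multipliers and control functions. Section 3 states the results and describes the construction. Section 4 gives examples, including the exact order of convergence of a linear programming hierarchy. Appendix A lists the published facts that we use, and Appendix B contains the proofs.

## 2. Notation and Preliminaries

For $m\ge1$ let

$$\Delta^m=\{\boldsymbol p\in(0,1)^{m+1}:S(\boldsymbol p)=1\},\qquad S(\boldsymbol p)=p_0+\dots+p_m .$$

A *form* is a real homogeneous polynomial in $p_0,\dots,p_m$. It is *positive* if it is positive on $\Delta^m$, so it may vanish on the boundary. It is a *Bernstein form* if it is nonzero and has no negative coefficient. The Euclidean norm is written $|\cdot|$.

### 2.1. Ladders and multipliers

**Definition 2.1 (Ladder).** A Bernstein form $P=\sum_{\boldsymbol n}R_{\boldsymbol n}\boldsymbol p^{\boldsymbol n}$ of degree $N$ defines the *ladder of degree $N$*

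$$\pi_{\boldsymbol n}(\boldsymbol p)=R_{\boldsymbol n}\boldsymbol p^{\boldsymbol n}/P(\boldsymbol p)$$

on the states $\{\boldsymbol n:R_{\boldsymbol n}>0\}$. The form and its ladder are called

- *connected* if any two states are joined by a sequence of states with steps $\|\boldsymbol n-\boldsymbol n'\|_1=2$;
- *log-concave* if, in the coordinates $(n_1,\dots,n_m)$, the states are the lattice points of an open convex set, and $\log R_{\boldsymbol n}$ extends to a strictly concave function on that set.

These are the fine ladders of [19], except that we allow $P$ to vanish on the boundary of the simplex. This is already needed for the Bernoulli race treated there.

By a rational map $f:\Delta^m\to\Delta^v$ we mean one whose coordinates are quotients of real polynomials with no zeros in $\Delta^m$. A ladder *yields* $f$ if $f_i=\sum_{\boldsymbol n}\pi_{\boldsymbol n}T_{\boldsymbol n,i}$ for a stochastic matrix $T$ that does not depend on $\boldsymbol p$. Such a ladder of degree $N$ exists if and only if

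$$f_i=\frac{P_i}{P_0+\dots+P_v},\qquad i=0,\dots,v, \tag{1}$$

for Bernstein forms $P_i$ of degree $N$. The coefficients of $P_i$ are the numbers $R_{\boldsymbol n}T_{\boldsymbol n,i}$. Let $N(f)$ be the least such degree, with $N(f)=\infty$ if there is none.

**Definition 2.2 (Multiplier).** A *multiplier* of a positive form $G$ is a Bernstein form $Q$ such that $QG$ is a Bernstein form. Let $N(G)$ be the least degree of such a product $QG$, with $N(G)=\infty$ if there is none.

### 2.2. Elasticity and control functions

**Definition 2.3 (Elasticity).** The *elasticity* of a positive form $G$ is

$$L(G)=\max_{0\le j\le m}\ \sup_{\boldsymbol p\in\Delta^m}\frac{|p_j\,\partial_jG(\boldsymbol p)|}{G(\boldsymbol p)}\in[0,\infty].$$

By homogeneity, the supremum may be taken over the whole positive orthant. Euler's identity gives

$$\deg G\le(m+1)L(G). \tag{2}$$

Given a rational map $f$, pass to a common denominator, homogenise with powers of $S$, and cancel common factors. This gives $f_i=G_i/(G_0+\dots+G_v)$, where the $G_i$ are positive forms of one degree $d$ with no factor common to all. They are unique up to a common scalar. We call $d$ the *degree* of $f$ and put $L(f)=\max_iL(G_i)$.

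**Definition 2.4 (Control function [27]).** A convex function $\Psi:\mathbb R^m\to\mathbb R$ *controls* $h:\mathbb R^m\to\mathbb R$ if $\Psi+h$ and $\Psi-h$ are both convex.

In that case $h=(\Psi+h)-\Psi$ is a difference of convex functions. We write $\Psi^*(z)=\sup_\theta\,(\theta\cdot z-\Psi(\theta))$ for the convex conjugate.

## 3. The smallest ladder for a rational function

### 3.1. Optimal multipliers

**Theorem 3.1.** *For all $m,k\ge1$ there is a constant $C=C(m,k)$ such that every positive form $G$ in $p_0,\dots,p_m$ with at most $k$ monomials satisfies*

$$L(G)\;\le\;N(G)\;\le\;C\,L(G).$$

*More generally, let $G_1,\dots,G_J$ be nonconstant forms of this kind with finite elasticities. They have a common multiplier $Q$ of degree at most $C\sum_iL(G_i)$ such that $Q,QG_1,\dots,QG_J$ are connected and log-concave.*

The theorem can be restated in terms of complex zeros. Let $\alpha(G)$ be the largest $\alpha\in[0,\pi]$ such that $G$ has no complex zero with $p_j\ne0$ and $|\arg p_j|<\alpha$ for all $j$.

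**Corollary 3.2.** *Every positive form $G$ of degree $d\ge1$ satisfies*

$$\frac{\pi}{2\alpha(G)}\;\le\;N(G)\;\le\;\frac{C(m,d)}{\alpha(G)},$$

*with the convention $1/0=\infty$.*

### 3.2. Construction of the multiplier

For a single form $G$ the steps are as follows.

1. Write $g(\theta)=G(1,e^{\theta_1},\dots,e^{\theta_m})$. Then $\log g$ is $\sqrt m\,L(G)$-Lipschitz.
2. Find a control function $\Psi$ of $\log g$ with Lipschitz constant of order $L(G)$.
3. Form the log-concave function $W=e^{-\Psi^*}$. Its support has diameter of order $L(G)$.
4. Convolve $W$ with itself a bounded number of times. The values of the result on a translate of $\mathbb Z^m$ are the coefficients of $Q$.

Step 2 is impossible for general Lipschitz functions, whose slopes may oscillate without bound. The next theorem shows that it is possible for definable ones. These include all semialgebraic functions and the logarithms of positive exponential sums; see Appendix A.1.

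**Theorem 3.3.** *Let $(h_t)$ be a family of $1$-Lipschitz functions $\mathbb R^m\to\mathbb R$ that is definable in an o-minimal structure on the real field. There is a constant $C$ such that every $h_t$ is controlled by a $C$-Lipschitz convex function.*

The control functions are not claimed to be definable. Steps 3 and 4 are justified by the following proposition.

**Proposition 3.4.** *For all $m,k\ge1$ there is an integer $M\ge m+k+3$ with the following property. Let*

$$g(\theta)=\sum_{a\in\mathcal A}c_ae^{a\cdot\theta},\qquad \mathcal A\subset\mathbb R^m,\quad|\mathcal A|\le k,\quad c_a\in\mathbb R\setminus\{0\},$$

*be positive on $\mathbb R^m$, with $\log g$ Lipschitz. Let $\Psi$ be a Lipschitz convex function that controls $\log g$, and suppose that the closure $K_0$ of $\{\Psi^*<\infty\}$ has nonempty interior. Let $q$ be the $M$-fold convolution power of $e^{-\Psi^*}$, and put*

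$$r(z)=\sum_{a\in\mathcal A}c_a\,q(z-a),\qquad K=MK_0+\operatorname{conv}\mathcal A .$$

*Then $r$ is positive and strictly log-concave in the interior of $K$, and vanishes elsewhere.*

The reason is that $\Psi$ bends wherever $\log g$ does. The corresponding tilt of $e^{-\Psi^*}$ is therefore spread out in those directions, widely enough to absorb the negative coefficients of $g$.

### 3.3. Construction of $\pi$

**Theorem 3.5.** *Let $f:\Delta^m\to\Delta^v$ be a rational map of degree $d\ge1$. Some ladder yields $f$ if and only if $L(f)<\infty$, and*

$$\frac{L(f)}{2d}\;\le\;N(f)\;\le\;C(m,d)\,v\,L(f).$$

*When $L(f)<\infty$, the upper bound is met by a connected, log-concave ladder.*

Thus connectedness and log-concavity, which [19] obtain by repeated augmentation (the latter for coins), cost only a bounded factor in the degree.

### 3.4. Size of a finite automaton

As in [19], we allow auxiliary randomness of known distribution. An *automaton* has finitely many working states and $v+1$ terminal states. At each step it rolls the die and moves according to a known distribution, which depends on its state and on the face rolled. It *simulates* $f$ if, from a fixed initial state, it stops in the $i$th terminal state with probability $f_i(\boldsymbol p)$ for every $\boldsymbol p\in\Delta^m$. Let $s(f)$ be the least number of working states.

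**Corollary 3.6.** *A rational map $f:\Delta^m\to\Delta^v$ of degree $d\ge1$ is simulated by such an automaton if and only if $L(f)<\infty$, and*

$$\frac{L(f)}{2d}\;\le\;s(f)\;\le\;C(m,d,v)\,L(f)^m .$$

The lower bound also applies to the deterministic automata of [20]. The upper bound uses the auxiliary randomness.

## 4. Examples

**Example 1 (Boundary zeros).** For $0\le\varepsilon<1$ let $f_\varepsilon:\Delta^2\to\Delta^1$ be given by the coprime forms

$$G_0=p_2^2\big((p_0-p_1)^2+\varepsilon p_0^2\big)+p_0^4+p_0^3p_2,\qquad G_1=p_0^3p_1 .$$

The case $\varepsilon=0$ is the example of [23]. At $\boldsymbol p=(t,\,t-t^{3/2},\,1)$ we have $p_0\partial_0G_0/G_0\sim t^{-1/2}$ as $t\to0$, so no ladder exists.

For $\varepsilon>0$, the inequality $2\sqrt\varepsilon\,p_0|p_0-p_1|\le(p_0-p_1)^2+\varepsilon p_0^2$ gives $L(G_0)\le\varepsilon^{-1/2}+4$. The points $(t,(1-\sqrt\varepsilon)t,1)$ with $t\to0$ give $L(G_0)\ge\varepsilon^{-1/2}$. Hence $N(f_\varepsilon)\asymp\varepsilon^{-1/2}$. Pólya's multiplier never works here, because the coefficient of $p_0p_1p_2^{n+2}$ in $S^nG_0$ is $-2$ for every $n$.

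**Example 2 (Minimising over the simplex).** Let $G$ be any form of degree $d\ge1$, with minimum $\lambda$ on the closed simplex. Let $\lambda_n$ be the supremum of those $t$ for which $Q\,(G-tS^d)$ has no negative coefficient for some Bernstein form $Q$ of degree $n$. For fixed $t$ this is a linear feasibility problem. Pólya's choice $Q=S^n$ gives $\lambda-\lambda_n=O(1/n)$ [6].

Theorem 3.1 gives the exact order for each $G$. Put $\ell(\varepsilon)=L\big(G-(\lambda-\varepsilon)S^d\big)$. In the variables $\log p_j$, the function $u=G/S^d-\lambda$ is nonnegative and has bounded second derivatives, so $|\nabla u|\le C\sqrt u$. Therefore

$$\frac d{m+1}\le\ell(\varepsilon)\le d+\sup\frac{C\sqrt u}{u+\varepsilon}\le d+C\varepsilon^{-1/2}.$$

The function $\ell$ is semialgebraic, so $\ell(\varepsilon)\asymp\varepsilon^{-\gamma}$ as $\varepsilon\to0$, for a rational $\gamma\in[0,\frac12]$. By Theorem 3.1, either $\gamma=0$ and $\lambda_n=\lambda$ for all large $n$, or

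$$\lambda-\lambda_n\asymp n^{-1/\gamma}.$$

For instance, let $G$ be a positive definite form of degree $d$ in the differences $x_j=p_j-p_0$, $1\le j\le m$. It need not be a sum of squares. Then $\ell(\varepsilon)\asymp\sup_x|x|^{d-1}/(|x|^d+\varepsilon)\asymp\varepsilon^{-1/d}$, and the error has order $n^{-d}$.

**Example 3 (Log-concavity by convolution).** It is shown in [19] that adding enough fair Bernoulli trials makes any finite integer random variable $X$ log-concave. The number of trials cannot be bounded in terms of the range of $X$. If $X$ takes the values $0$ and $2$ with odds $1:\kappa$, the first three weights after $n$ trials are proportional to $1,\ n,\ \binom n2+\kappa$. This forces $n\ge\sqrt\kappa$.

A summand adapted to $X$ removes this dependence, in any dimension. Let $X$ take at most $k$ values in $\{0,\dots,D\}^m$, where $D\ge1$. Its generating function, homogenised to degree $mD$, has elasticity at most $mD$. By Theorem 3.1 there is an independent lattice variable $Y$, with values in $[0,C(m,k)D]^m$, such that $X+Y$ is log-concave in the sense of Definition 2.1.

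**Example 4 (The constant must grow with $k$).** Let

$$G=\prod_{j=1}^J\big((p_1-jp_0)^2+\varepsilon^2j^2p_0^2\big).$$

As $\varepsilon\to0$ we have $L(G)\sim1/\varepsilon$, and $(\log g)'$ rises by $(2+o(1))/\varepsilon$ near each of the points $\theta=\log j$. If $G=P/Q$ with Bernstein forms, then $(\log g)'$ is a difference of two nondecreasing functions, the first with values in $[0,\deg P]$. So $\deg P\ge(2J-o(1))/\varepsilon$, and $C(1,2J+1)\ge2J$.

## 5. Conclusions

For fixed numbers of faces and fixed degree, the elasticity decides whether a rational map has a ladder, and determines the least degree of one up to a constant factor.

Three questions remain open. The first is to find explicit constants in Theorem 3.3, on which a practical algorithm would depend. The second is to close the gap between $L(f)$ and $L(f)^m$ in Corollary 3.6 for $m\ge2$. The third is to bound the number of rolls that coupling from the past needs on the ladders built here. In [19] log-concavity gives such bounds for coins, and Theorem 3.5 makes log-concave ladders available for dice.

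## Appendix A. Background

### A.1. Definable sets

An *o-minimal structure on the real field* is a collection of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets and is closed under products, Boolean operations and projections. Its members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is, and a family $(h_t)$ is definable if $(t,z)\mapsto h_t(z)$ is. Objects given by first-order formulas in definable ones, such as derivatives and infima, are definable. See [7] for these notions and for (D2) and (D3).

**(D1)** The exponential function is definable in an o-minimal structure [28].

**(D2)** Given finitely many definable sets and functions, $\mathbb R^m$ has a finite decomposition into definable $C^2$ cells such that each set is a union of cells and each function is $C^2$ on each cell of its domain. The cells are graphs of $C^2$ functions over the cells of a decomposition of $\mathbb R^{m-1}$, and the bands into which these graphs cut the cylinders. For a definable family, the decomposition can be chosen definably, with a bounded number of cells.

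**(D3)** Let $X\subset\mathbb R^m$ be definable, and consider the lines in a fixed direction. If $\dim X<m$, those meeting $X$ in a finite set are dense. If $\dim X<m-1$, those missing $X$ are dense. Consequently, a continuous definable function on an open set is locally $\Lambda$-Lipschitz if its gradient is bounded by $\Lambda$ off a definable set of lower dimension.

**(D4)** Every definable family of subsets of $\mathbb R^m$ splits into finitely many definable families of quasi-convex sets. This means that any two points $x,x'$ of such a set are joined within it by a path of length at most $C(m)|x-x'|$ [16, Section 1].

### A.2. Log-concave densities

A density is *isotropic* if it has mean zero and identity covariance.

**(L1)** There are $c_1,C_1>0$, depending only on $m$, such that every isotropic log-concave density $\rho$ on $\mathbb R^m$ satisfies $\rho(y)\le C_1e^{-c_1|y|}$ [13].

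**(L2)** Marginals of log-concave densities are log-concave, and an isotropic log-concave density on $\mathbb R$ is bounded by $1$ [17, Section 5].

### A.3. Exponential sums

**(E1)** If $u(t)=\sum_{j=1}^k\gamma_je^{\lambda_jt}$ with real $\gamma_j,\lambda_j$, then $|u'(t)|\le(2k/\delta)\sup_{[t-\delta,t+\delta]}|u|$ for every $\delta>0$ [3].

**(E2)** (Turán's lemma; see [21].) Let $u(t)=\sum_{j=1}^k\gamma_je^{i\lambda_jt}$ with complex $\gamma_j$ and real $\lambda_j$, and let $I'\subset I$ be intervals. Then $\sup_I|u|\le(C|I|/|I'|)^{k-1}\sup_{I'}|u|$, with an absolute constant $C$.

## Appendix B. Proofs

Write $D_wh(z)=h(z+w)+h(z-w)-2h(z)$. A convex function $\Psi:\mathbb R^m\to\mathbb R$ *controls $h$ at $z$* if

$$|D_wh(z)|\le D_w\Psi(z)\quad\text{for all sufficiently small }w .$$

It controls $h$ on a set if it does so at each point of the set. Adding a convex function to $\Psi$ preserves control, and a sum of functions is controlled by the sum of their control functions.

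Part (c) of the next lemma is the mixing lemma of [27]. We include its short proof.

**Lemma B.1.** *Let $h$ be continuous on an open set $U\subset\mathbb R^m$.*

*(a) If $\Psi$ controls $h$ on a segment in $U$, then $\Psi\pm h$ are convex on that segment.*

*(b) Suppose that $h$ is a pointwise limit of continuous functions, each controlled on $U$ by a $\Lambda$-Lipschitz convex function. Then $h$ is controlled on $U$ by such a function.*

*(c) Suppose that $\Psi$ controls $h_1,\dots,h_n$ as in Definition 2.4, and that $h(z)\in\{h_1(z),\dots,h_n(z)\}$ for all $z\in U$. Then*

$$\Psi+\sum_{i<j}\big(|h_i-h_j|+2\Psi\big)$$

*is convex and controls $h$ on $U$.*

*Proof.* (a) If a continuous function on an interval rises above one of its chords, subtract the chord and take the leftmost maximum point between its ends. All small second differences there are negative. This cannot happen for $\Psi\pm h$.

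(b) Normalise the control functions to vanish at $0$ and pass to a locally uniformly convergent subsequence, with limit $\Psi$. By (a), $\Psi\pm h$ are limits of convex functions on each ball in $U$.

(c) The function $|h_i-h_j|+2\Psi$ is the maximum of the convex functions $(\Psi+h_i)+(\Psi-h_j)$ and $(\Psi-h_i)+(\Psi+h_j)$.

Fix $z\in U$. By continuity, for small $w$ there are indices $i,j$ with

$$h(z+w)=h_i(z+w),\qquad h(z-w)=h_j(z-w),\qquad h_i(z)=h_j(z)=h(z).$$

Then

$$|D_wh(z)|\le|D_wh_i(z)|+|h_i-h_j|(z-w)\le D_w\Psi(z)+D_w|h_i-h_j|(z).\qquad\square$$

**Proof of Theorem 3.3**

We use induction on $m$, the case $m=0$ being trivial. It suffices to find a $C$-Lipschitz convex $\Psi$ with $\Psi\pm h_t$ convex on the cube $(-R,R)^m$, where $C$ is independent of $t$ and $R$. One then lets $R\to\infty$ along a subsequence, as in Lemma B.1(b).

We treat $R$ as a further parameter and write $h=h_t$. Apart from the control functions, all sets and functions below form definable families, and there are boundedly many of these families. In this proof, *bounded* means bounded independently of all parameters. *Lipschitz* means Lipschitz with a bounded constant, and *controlled* means controlled by a Lipschitz convex function on $\mathbb R^m$.

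*Step 1: functions of $m-1$ variables.* Take orthonormal coordinates $(x,y)\in\mathbb R^{m-1}\times\mathbb R$. Let $b$ be a definable, locally Lipschitz function on an open set $B\subset\mathbb R^{m-1}$. By (D4), $B$ splits into boundedly many definable sets $B^j$ on each of which $b$ is Lipschitz, say with constant $\Lambda$. For each nonempty $B^j$, the formula

$$b^j(x)=\inf_{x'\in B^j}\big(b(x')+\Lambda|x-x'|\big)$$

extends $b|_{B^j}$ to a definable Lipschitz function on $\mathbb R^{m-1}$.

By the induction hypothesis the $b^j$ are controlled. Apply Lemma B.1(c) to the functions $b^j(x)$, and then to the functions $0$ and $y-b^j(x)$. This shows that

$$b(x)\quad\text{and}\quad(y-b(x))_+\quad\text{are controlled on }B\times\mathbb R. \tag{3}$$

*Step 2: cells and directions.* There is $\eta=\eta(m)>0$ with the following property. Given unit vectors $\nu_1,\dots,\nu_{2m}$ and a symmetric matrix $H$ of operator norm one, some unit vector $e$ satisfies

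$$|e\cdot\nu_i|\ge2\eta\quad\text{for all }i,\qquad|e^{\mathsf T}He|\ge2\eta .$$

Indeed, the maximum over $e$ of the least of these $2m+1$ numbers is a positive continuous function of the data, which range over a compact set. Partition the unit vectors, and the symmetric matrices of norm one, into finitely many semialgebraic *classes* of diameter less than $\eta$.

By (D2), decompose the cube so that on each open cell $h$ is $C^2$, and either $\nabla^2h=0$ throughout or $\nabla^2h/\|\nabla^2h\|$ is defined and stays in one class. An open cell $A$ is described by inequalities

$$\beta_j^-(z_1,\dots,z_{j-1})<z_j<\beta_j^+(z_1,\dots,z_{j-1}),\qquad j=1,\dots,m .$$

Its boundary lies in the $2m$ hypersurfaces $\operatorname{graph}(\beta_j^\pm)\times\mathbb R^{m-j}$, which we call its *walls*.

For $j=m,m-1,\dots,2$ in turn, refine the decomposition of $\mathbb R^{j-1}$ so that, over each open cell, the upward unit normal of each graph at level $j$ stays in one class. Such a refinement only restricts the functions at levels $j$ and above. New functions appear at lower levels, which are treated later. In the end, the normal of every wall stays in one class.

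If $\nabla^2h=0$ on $A$, then $h$ is controlled on $A$ by $0$. Otherwise choose $e$, depending only on the classes, such that

$$|e\cdot\nu|\ge\eta\ \text{ for all normals $\nu$ to the walls of }A,\qquad|e^{\mathsf T}(\nabla^2h)\,e|\ge\eta\|\nabla^2h\|>0\ \text{ on }A. \tag{4}$$

*Step 3: control inside a cell.* Use orthonormal coordinates $(x,y)$ with the $y$-axis along $e$. Apply (D2) in these coordinates to $A$ and its walls, and merge adjacent cells of $A$ over the same base. Up to a set of lower dimension, $A$ becomes a union of boundedly many bands

$$U=\{(x,y):x\in B,\ b_1(x)<y<b_2(x)\},$$

where $B$ is open and the graph of each $b_i$ lies in a wall. By (4), $|\nabla b_i|\le1/\eta$. Replacing $h$ by $-h$ if necessary, we also have

$$\partial_y^2h>0,\qquad|\nabla_x\partial_yh|\le\eta^{-1}\partial_y^2h\qquad\text{on }U. \tag{5}$$

For $\tau\in[-1,1]$ and $x\in B$, let $y_\tau(x)$ be the infimum of those $y\in(b_1(x),b_2(x))$ with $\partial_yh(x,y)>\tau$. Put $y_\tau(x)=b_2(x)$ if there are none. These functions form a definable family, with $\tau$ as a further parameter. On $U$,

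$$\partial_yh(x,y)>\tau\iff y>y_\tau(x). \tag{6}$$

The function $y_\tau$ is continuous, because $b_1$, $b_2$ and $\partial_yh$ are continuous and $\partial_yh$ is strictly increasing in $y$. Off a set of lower dimension in $B$, it coincides locally with $b_1$, with $b_2$, or with a solution of $\partial_yh=\tau$. In each case its gradient is at most $1/\eta$, in the last by (5) and the implicit function theorem. By (D3), $y_\tau$ is locally $(1/\eta)$-Lipschitz.

Since $|\partial_yh|\le1$, we have $\partial_yh=-1+\int_{-1}^1\mathbf 1\{\partial_yh>\tau\}\,d\tau$. Integrating in $y$ and using (6) gives

$$h(x,y)=h(x,b_1(x))-\big(y-b_1(x)\big)+\int_{-1}^1\big(y-y_\tau(x)\big)_+\,d\tau\qquad\text{on }U. \tag{7}$$

By (3), the first two terms are controlled on $U$. So is the integrand, with a constant independent of $\tau$. The integrand is monotone in $\tau$, so the integral is a pointwise limit of Riemann sums. Lemma B.1(b) now shows that $h$ is controlled on $U$.

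*Step 4: the remaining set.* We have controlled $h$ on the cube outside a definable set $X$ with $\dim X<m$. Up to a set of dimension less than $m-1$, the set $X$ is a union of boundedly many definable $C^1$ hypersurfaces, each with normals in one class.

Decompose each hypersurface into cells, in coordinates whose $y$-axis is along a fixed member of that class. The resulting cells of dimension $m-1$ are graphs over open sets, with bounded gradients. By Step 1, $X$ is therefore covered by a definable set $X_0$ with $\dim X_0<m-1$ and boundedly many graphs $y=b(x)$. Each $b$ is definable and Lipschitz on all of $\mathbb R^{m-1}$, in its own coordinate system.

For one such graph put

$$u(x,y)=h(x,y)-h(x,b(x)),\qquad\phi(x,y)=|y-b(x)| .$$

Then $|u|\le\phi$, and both functions vanish on the graph. Hence $|D_wu(z)|\le D_w\phi(z)$ at every point $z$ of the graph. The functions $h(x,b(x))$ and $\phi=2(y-b)_+-(y-b)$ are controlled by (3). So $h$ is controlled on the graph.

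Let $\Psi$ be the sum of all the control functions found for $h$. It is Lipschitz, and it controls $h$ on the cube outside $X_0$. By Lemma B.1(a), $\Psi\pm h$ are convex on every segment in the cube that misses $X_0$. These segments are dense by (D3), so $\Psi\pm h$ are convex on the cube. $\square$

The proof of Proposition 3.4 uses two further lemmas.

**Lemma B.2.** *There is an absolute constant $c>0$ such that the characteristic function $\chi$ of any isotropic log-concave distribution on $\mathbb R^m$ satisfies $|\chi(\omega)|\le(1+c|\omega|^2)^{-1/2}$.*

*Proof.* Put $t=|\omega|>0$ and let $Y$ be the marginal in the direction of $\omega$. By (L2) its density is unimodal and at most $1$, so has total variation at most $2$. Thus $|\chi(\omega)|\le2/t$, which suffices for $t\ge4$.

For $t\le4$, write $1-|\chi(\omega)|=\mathbb E[1-\cos(tY-\varphi)]$ for a suitable phase $\varphi$. Chebyshev's inequality gives $\mathbb P(|Y|\le2)\ge3/4$. The points of $[-2,2]$ within $1/32$ of $(\varphi+2\pi\mathbb Z)/t$ have measure at most $1/4$. Hence

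$$1-|\chi(\omega)|\ge\tfrac12\big(1-\cos(t/32)\big)\ge c't^2 .$$

This suffices, since $(1+ct^2)^{-1/2}\ge1-ct^2/2$. $\square$

**Lemma B.3.** *Let $u(t)=\sum_{j=1}^k\gamma_je^{\lambda_jt}$ with real $\gamma_j,\lambda_j$, and suppose that $|u|\le1$ on $[-1,1]$. Then $|u(it)-u(0)|\le C(k)(|t|+|t|^k)$ for all real $t$.*

*Proof.* Apply (E1) $n$ times with $\delta=1/n$. This gives $|u^{(n)}(0)|\le(2kn)^n\le n!\,(2ek)^n$. By the Taylor series,

$$|u(it)-u(0)|\le4ek|t|\le1\qquad\text{for }|t|\le\frac1{4ek}.$$

For larger $|t|$, apply (E2) to $t\mapsto u(it)-u(0)$, which has at most $k+1$ frequencies. $\square$

**Proof of Proposition 3.4**

Constants in this proof depend only on $m$ and $k$. Let $M\ge M_1:=m+k+3$.

The function $W=e^{-\Psi^*}$ is bounded and log-concave. It vanishes off the compact set $K_0$ and is positive in its interior. So $q$ is continuous and vanishes off the interior of $MK_0$, and $r$ vanishes off the interior of $K$. Put

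$$Z(\theta)=\int e^{\theta\cdot x}W(x)\,dx,\qquad h=\log g .$$

The Laplace transform of $r$ is $gZ^M$. Fix $z$ in the interior of $K$.

*Step 1: a saddle point.* As $t\to\infty$, we have $t^{-1}\log Z(t\theta)\to\max_{x\in K_0}\theta\cdot x$. Also $t^{-1}h(t\theta)\to\max_{a\in\mathcal A}a\cdot\theta$ whenever the maximiser is unique, which holds for a dense set of $\theta$. Both $\log Z$ and $h$ are Lipschitz, so both limits hold uniformly on the unit sphere.

Since $z$ is interior to $K$, it follows that $M\log Z(\theta)+h(\theta)-z\cdot\theta$ tends to infinity with $|\theta|$. At a minimum point $\xi$,

$$z=M\mu+b,\qquad\text{where }\mu=\nabla\log Z(\xi),\quad b=\nabla h(\xi). \tag{8}$$

Let $X$ have density $e^{\xi\cdot x}W(x)/Z(\xi)$. Its mean is $\mu$; let $V$ be its covariance matrix. Then $V^{-1/2}(X-\mu)$ is isotropic and log-concave. Denote its density by $\rho$ and its characteristic function by $\chi$.

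*Step 2: a bound for $g$ at the scale of $V$.* Let $|\omega|\le c_1$, with $c_1$ as in (L1), and put $w=V^{-1/2}\omega$. Convex duality gives $e^{\Psi(\theta)}=\sup_xe^{\theta\cdot x}W(x)$. Therefore

$$\Psi(\xi+w)-\Psi(\xi)-\mu\cdot w=\log\frac{\sup_ye^{\omega\cdot y}\rho(y)}{\sup_y\rho(y)}\le C_2 .$$

Here the numerator is at most $C_1$ by (L1). The denominator is bounded below because the ball of radius $\sqrt{2m}$ carries at least half the mass of $\rho$. Adding the bounds for $w$ and $-w$ gives $D_w\Psi(\xi)\le2C_2$.

Let $\Psi'(\xi;w)$ be the one-sided directional derivative. Convexity of $\Psi-h$, and then of $\Psi$, gives

$$h(\xi+w)-h(\xi)-b\cdot w\;\le\;\Psi(\xi+w)-\Psi(\xi)-\Psi'(\xi;w)\;\le\;D_w\Psi(\xi)\;\le\;2C_2 .$$

Now define, for $\omega\in\mathbb C^m$,

$$F(\omega)=\frac{g(\xi+V^{-1/2}\omega)}{g(\xi)}\,e^{-b\cdot V^{-1/2}\omega}.$$

This is a real exponential sum with at most $k$ terms. It satisfies $F(0)=1$, and $0<F\le e^{2C_2}$ on the real ball of radius $c_1$. Lemma B.3, applied on each line through the origin, yields

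$$|F(i\omega)-1|\le C_3\big(|\omega|+|\omega|^k\big),\qquad\omega\in\mathbb R^m. \tag{9}$$

*Step 3: Fourier inversion.* For $u\in\mathbb R^m$ put $z_u=z+\sqrt M\,V^{1/2}u$. By Lemma B.2 and $M>m$, the inversion formula applies:

$$e^{\xi\cdot z_u}r(z_u)=(2\pi)^{-m}\int g(\xi+iw)\,Z(\xi+iw)^M\,e^{-iw\cdot z_u}\,dw .$$

Substitute $w=V^{-1/2}\omega/\sqrt M$ and use (8). Up to a positive factor that does not depend on $u$, the right side becomes

$$\Phi(u)=\int I(\omega)\,e^{-i\omega\cdot u}\,d\omega,\qquad I(\omega)=F\Big(\frac{i\omega}{\sqrt M}\Big)\,\chi\Big(\frac{\omega}{\sqrt M}\Big)^M .$$

The expression $(1+c|\omega|^2/M)^{-M/2}$ is nonincreasing in $M$. So (9) and Lemma B.2 give, for all $M\ge M_1$,

$$|I(\omega)|\le C_4(1+|\omega|)^{k-M_1}=C_4(1+|\omega|)^{-m-3}. \tag{10}$$

By (L1) the third moments of $\rho$ are bounded, so $|\chi(\omega)-1+|\omega|^2/2|\le C_5|\omega|^3$. Together with (9), this shows that $I(\omega)\to e^{-|\omega|^2/2}$ on compact sets as $M\to\infty$, uniformly in $g$, $\Psi$ and $z$. By (10),

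$$\int(1+|\omega|^2)\,\big|I(\omega)-e^{-|\omega|^2/2}\big|\,d\omega\longrightarrow0$$

with the same uniformity.

Thus the real function $\Phi$ is $C^2$. Its value and first two derivatives at $0$ converge uniformly to those of $(2\pi)^{m/2}e^{-|u|^2/2}$. We can therefore fix $M=M(m,k)$ so that in all cases $\Phi(0)>0$ and $\nabla^2\log\Phi(0)$ is negative definite. Then $r(z)>0$ and $\nabla^2\log r(z)$ is negative definite. $\square$

**Proof of Theorem 3.1**

For a Bernstein form $P$, the ratio $p_j\partial_jP/P$ is an average of exponents, so it lies in $[0,\deg P]$. Applying this to $QG$ and to $Q$ gives $L(G)\le N(G)$. The upper bound is trivial if $G$ is constant or $L(G)=\infty$. Otherwise it follows from (2) and the statement on common multipliers, which we now prove.

*The control function.* Consider all parameters $(c_1,\dots,c_k,a_1,\dots,a_k,\ell)$, with $c_j\in\mathbb R$, $a_j\in\mathbb R^m$ and $\ell>0$, for which $g=\sum_jc_je^{a_j\cdot\theta}$ is positive and $\log g$ is $\ell$-Lipschitz. By (D1), the functions $\ell^{-1}\log g$ form a single definable family. By Theorem 3.3, each such $\log g$ has a control function with Lipschitz constant at most $C(m,k)\,\ell$.

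Apply this to $g_i(\theta)=G_i(1,e^{\theta_1},\dots,e^{\theta_m})$, with $\ell=\sqrt m\,L(G_i)$, and call the control functions $\Psi_i$. Then

$$\Psi(\theta)=|\theta|+\sum_{i=1}^J\Psi_i(\theta)$$

controls every $\log g_i$, and also $\log g_0$ for $g_0=1$. By (2), its Lipschitz constant $\Lambda$ is at most $C'(m,k)\sum_iL(G_i)$.

The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates. So $K_0$ is the Minkowski sum of a compact convex set and the closed unit ball. It is contained in the ball of radius $\Lambda$. Proposition 3.4 now applies to $g_0,\dots,g_J$, with the same $M$ and the same $q$. It gives functions $r_0=q,\ r_1,\dots,r_J$.

*The multiplier.* Take a translate $z_0+\mathbb Z^m$ on which $q$ does not vanish identically. Choose its representative $z_0$ so that every $n\in\mathbb Z^m$ with $q(z_0+n)>0$ lies in $[0,2M\Lambda]^m$. With $N'=\lfloor2mM\Lambda\rfloor$, put

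$$Q(\boldsymbol p)=\sum_{n\in\mathbb Z^m}q(z_0+n)\;p_0^{\,N'-n_1-\dots-n_m}\,p_1^{n_1}\cdots p_m^{n_m}.$$

This is a Bernstein form of the required degree. The coefficient of $QG_i$ indexed by $n$ is $r_i(z_0+n)$. By Proposition 3.4, $Q$ and all the $QG_i$ are log-concave Bernstein forms.

*Connectedness.* The states of each of these forms are the lattice points in a union of open balls of radius $M$, whose centres fill a convex set. In one ball, fix a lattice point nearest to the centre. Every lattice point of the ball can be moved to it by steps $\pm e_j$ that do not increase the distance to the centre.

Since $M>1+\sqrt m/2$, this nearest point also belongs to every ball whose centre is within distance $1$ of the first centre. So all states are joined by steps $\pm e_j$. In homogeneous coordinates these steps have $\|\boldsymbol n-\boldsymbol n'\|_1=2$. $\square$

**Lemma B.4.** *Let $G$ be a positive form of degree $d\ge1$. Then $L(G)\le\pi d/\alpha(G)$. If $G$ divides a Bernstein form of degree $N$, then $\alpha(G)\ge\pi/(2N)$, and hence $L(G)\le2dN$.*

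*Proof.* Suppose that $\alpha=\alpha(G)>0$. Give positive values to all variables except $p_j=t$. Each root $\zeta$ of the resulting polynomial in $t$ is either zero or has $|\arg\zeta|\ge\alpha$. Thus, for $t>0$,

$$|t-\zeta|\ge t\sin\big(\min(\alpha,\pi/2)\big)\ge t\alpha/\pi .$$

The first claim follows from $t\,\partial_tG/G=\sum_\zeta t/(t-\zeta)$.

For the second claim, every monomial of degree $N$ has positive real part when $p_j\ne0$ and $|\arg p_j|<\pi/(2N)$ for all $j$. So a Bernstein form of degree $N$ has no zero there, and neither has any divisor of it. $\square$

**Proof of Corollary 3.2**

Combine Lemma B.4 with Theorem 3.1, taking $k=\binom{d+m}m$. $\square$

**Proof of Theorem 3.5**

Write $G=G_0+\dots+G_v$. Suppose that (1) holds with forms of degree $N$. Then $P_i=EG_i$ for the rational function $E=(P_0+\dots+P_v)/G$. The denominator of $E$ in lowest terms divides every $G_i$, so it is constant. Thus $G_i$ divides $P_i$, and Lemma B.4 gives $L(f)\le2dN$.

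Conversely, suppose that $L(f)<\infty$. Since the $G_i$ are positive, $L(G)\le L(f)$. Apply Theorem 3.1 to $G_0,\dots,G_v,G$ with $k=\binom{d+m}m$, and let $Q$ be the common multiplier. The forms $P_i=QG_i$ satisfy (1), and their sum $QG$ is connected and log-concave. Its degree is at most $C(v+2)L(f)+d$, which has the required form by (2). $\square$

**Proof of Corollary 3.6**

Take an automaton with $s$ working states that simulates $f$, and discard any that cannot be reached. Each transition probability is a linear form in $\boldsymbol p$ with nonnegative coefficients.

Consider the spanning forests directed towards the terminal states, each weighted by the product of its transition probabilities. By the forest formula for absorption probabilities [9, Chapter 6, Section 3], $f_i$ is proportional to the total weight of the forests that lead the initial state to terminal state $i$. Each forest has one edge for each working state. This is a representation (1) of degree at most $s$, so $N(f)\le s(f)$.

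Conversely, suppose that (1) holds with degree $N$. Draw $(\boldsymbol n,i)$ with probability proportional to the coefficient of $\boldsymbol p^{\boldsymbol n}$ in $P_i$. Compare successive rolls with the word $0^{n_0}1^{n_1}\cdots m^{n_m}$. Restart at the first mismatch, and output $i$ after a complete match. The output has distribution $f(\boldsymbol p)$.

To save states, reveal the word one letter at a time, each from its conditional distribution. Until the letter $m$ appears, the matched prefix is determined by its letter counts, which take at most $\binom{N+m}m$ values. Once $m$ appears or the word ends, $\boldsymbol n$ is known and $i$ can be drawn. After that it is enough to remember $i$ and the number of letters left. Hence

$$N(f)\le s(f)\le\binom{N(f)+m}{m}+(v+1)N(f),$$

and the claim follows from Theorem 3.5 and (2). $\square$

## References

[1] Baldi, L., Sinn, R., Telek, M. L. and Weigert, J. (2025). Toric extensions of Pólya's theorem. arXiv:2511.07342.

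[2] Bergweiler, W. and Eremenko, A. (2015). Distribution of zeros of polynomials with positive coefficients. *Ann. Acad. Sci. Fenn. Math.* **40** 375–383.

[3] Borwein, P. and Erdélyi, T. (1996). A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.* **476** 127–141.

[4] Castle, M., Powers, V. and Reznick, B. (2011). Pólya's theorem with zeros. *J. Symbolic Comput.* **46** 1039–1048.

[5] Curtiss, D. R. (1918). Recent extensions of Descartes' rule of signs. *Ann. of Math.* **19** 251–278.

[6] de Klerk, E., Laurent, M. and Parrilo, P. A. (2006). A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.* **361** 210–225.

[7] van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.

[8] Einsiedler, M. and Tuncel, S. (2001). When does a polynomial ideal contain a positive polynomial? *J. Pure Appl. Algebra* **164** 149–152.

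[9] Freidlin, M. I. and Wentzell, A. D. (1998). *Random Perturbations of Dynamical Systems*, 2nd ed. Springer.

[10] Handelman, D. (1985). Positive polynomials and product type actions of compact groups. *Mem. Amer. Math. Soc.* **54**, no. 320.

[11] Hong, H. and Riggs, B. (2023). Optimality of Curtiss bound on Poincaré multiplier for positive univariate polynomials. arXiv:2301.00331.

[12] Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** 213–219.

[13] Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

[14] Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* **16** 1274–1290.

[15] Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry (Rennes, 1991)*, Lecture Notes in Math. **1524** 316–322.

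[16] Kurdyka, K. and Parusiński, A. (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. In *Singularity Theory and Its Applications*, Adv. Stud. Pure Math. **43** 137–177.

[17] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

[18] Meissner, E. (1911). Über positive Darstellungen von Polynomen. *Math. Ann.* **70** 223–235.

[19] Morina, G., Łatuszyński, K., Nayar, P. and Wendland, A. (2022). From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Ann. Appl. Probab.* **32** 327–359.

[20] Mossel, E. and Peres, Y. (2005). New coins from old: computing with unknown bias. *Combinatorica* **25** 707–724.

[21] Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* **5**(4) 3–66.

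[22] Odlyzko, A. M. and Richmond, L. B. (1985). On the unimodality of high convolutions of discrete distributions. *Ann. Probab.* **13** 299–306.

[23] Paes Leme, R. and Schneider, J. (2026). Note on finite-automata Bernoulli factories for rational functions. arXiv:2606.29595.

[24] Poincaré, H. (1883). Sur les équations algébriques. *C. R. Acad. Sci. Paris* **97** 1418–1419.

[25] Pólya, G. (1928). Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich* **73** 141–145.

[26] Powers, V. and Reznick, B. (2001). A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra* **164** 221–229.

[27] Veselý, L. and Zajíček, L. (1989). Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* **289**.

[28] Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9** 1051–1094.
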